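\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{A Rate Dichotomy for Distributionally Robust\\ Batch Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policies learned from logged data are often deployed in a shifted environment. Si, Zhang, Zhou and Blanchet showed that a policy robust to Kullback--Leibler shifts can be learned with regret of order $n^{-1/2}$, and that a learner returning a deterministic policy cannot do better. In this paper, we let the learned policy randomize and determine the minimax rate for every uncertainty set defined through the distribution of the likelihood ratio. For continuous rewards with a non-degenerate joint law, exactly two nontrivial rates occur. The rate is $(\log n)/n$ if the worst-case reward distribution is always unique and is never a mere contamination of the nominal one. Otherwise it is $n^{-1/2}$. Every $f$-divergence ball has the fast rate, unless its robust value is a fixed multiple of the ordinary value. The fast rate needs no margin or realizability condition, and it survives a fixed amount of hidden confounding, under which the optimal policy is not even identified. For $f$-divergences, it also holds against the best of all deterministic policies, under any H\"older smoothness and in any dimension.
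\end{abstract}

\section{Introduction}

Firms and public agencies learn personalized decision rules from logged data, and often apply them to a population other than the one that was logged. Two examples are the following.

$\bullet$ \textit{Offers in a New Region.} A retailer tunes its offers on records from one region and then opens stores in another, where both the mix of customers and their tastes differ.

$\bullet$ \textit{Treatments in a New Hospital.} A treatment rule is fitted at one hospital and adopted by another. The original prescriptions may also have depended on patient information that was never recorded.

Si, Zhang, Zhou and Blanchet \cite{si} formalized this task. They seek the policy with the best worst-case value over a Kullback--Leibler (KL) ball around the joint law of the context and all potential rewards. They proved a regret bound of order $n^{-1/2}$, extended it to Cressie--Read divergences, and gave a matching KL lower bound for learners that return a deterministic policy. Ordinary policy learning has the same rate, which suggests that robustness is at best statistically free. We show that robustness can make learning quadratically faster, and we determine exactly when it does.

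\subsection{Main Challenges}

The opportunity comes from hedging. If a coin decides between two actions, an adverse shift has to damage both of them. There are three obstacles to exploiting this.
\begin{enumerate}
\item \textbf{Non-identification:} The robust value of a randomized policy depends on the joint law of the potential rewards, and bandit data never show two of them together. The objective therefore cannot be estimated.
\item \textbf{Non-linearity:} The comparison of two policies depends on the worst-case shift, and hence also on the contexts where the policies agree. For a general uncertainty set, no finite-dimensional dual describes this dependence.
\item \textbf{Hedging in lower bounds:} The usual hard instances have two nearly tied actions. With independent rewards, a coin flip typically beats both by a constant, so other instances are needed.
\end{enumerate}
This leads to our question: \textit{how does the choice of the uncertainty set determine the amount of data needed to learn a robust policy?}

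\subsection{Our Message and Managerial Insights}

First, we answer the question for all law-invariant uncertainty sets (Theorem~\ref{thm:main}). Apart from sets so large that every policy has value zero, the minimax regret is of order either $(\log n)/n$ or $n^{-1/2}$. The criterion concerns only the adversary: its best response must be unique, and it must treat different positive rewards differently. The KL, Cressie--Read, conditional value-at-risk (CVaR) and total variation sets all pass this test. A union of two of them can fail it.

Second, the fast rate is attained by a fair coin between two policies, an incumbent and a challenger. If they disagree on a fraction $D$ of the population, the coin earns a premium proportional to $D$. The data cannot reveal its size, but it pays for any error that is a small multiple of $D$. When the worst case is unique, all but $O((\log n)/n)$ of the estimation error has this form. For a manager, splitting customers between two plausible rules can thus replace the costly task of finding out which is better.

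Third, the premium also pays for systematic errors. Hidden confounding below a fixed level leaves the rate unchanged (Theorem~\ref{thm:upper}). For $f$-divergences, a fixed discretization of the contexts suffices to compete with all deterministic policies, so the dimension leaves the exponent of $n$ (Theorem~\ref{thm:bayes}).

\subsection{Related Work}

Root-$n$ regret bounds have been extended to estimated propensities \cite{kallus22}, to concept drift \cite{wang25}, and to general Lipschitz risk functionals \cite{wan26}. Mandal \cite{mandal} obtains faster rates for covariate shifts under a margin condition on the treatment effect. Kallus and Zhou \cite{kz} handle hidden confounding by optimizing a bound over a sensitivity model, whereas our benchmark is the true optimal policy.

Randomization as a hedge against ambiguity goes back to Raiffa \cite{raiffa}; see also \cite{manski,dkw}. The works closest to ours are those of Bousquet and Zhivotovskiy \cite{bz} on classification and of Sawarni et al.\ \cite{sawarni} on policy learning. They obtain $(\log n)/n$ rates when abstaining earns a prescribed bonus over a random guess, and \cite{sawarni} relates this bonus to Wasserstein shifts of the outcomes. The principle that such a bonus replaces a margin is theirs. Our two-step selection adapts their procedures and the earlier star and midpoint estimators \cite{audibert,mendelson}. In those works the objective is an expectation that can be estimated. Here it is non-linear and unidentified, and a bonus alone is not enough: Example~\ref{ex:union} has one and is still slow.

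We use the quantile representation of law-invariant criteria \cite{kusuoka,fs}, and our logarithmic lower bound adapts the sparse construction of Massart and N\'ed\'elec \cite{mn}. To our knowledge, the characterization and its consequences for confounded data and unrestricted policies are new.

\section{A Distributionally Robust Formulation with Randomized Policies}

\subsection{Batch Contextual Bandits}

There are $d\ge2$ actions. The context $X\in\mathcal X$ and the potential rewards $Y(1),\dots,Y(d)\in[0,1]$ have joint law $\P_0$. The learner sees $n$ iid triples $(X_i,A_i,Y_i)$ with $Y_i=Y_i(A_i)$, and is given a nominal logging policy $\pi_0$.

\begin{assumption}\label{as:log}
For some $\eta>0$ and $\Gamma\ge0$, and for every action $a$:
\begin{enumerate}
\item Overlap: $\pi_0(a\mid x)\ge\eta$ for all $x$.
\item Bounded confounding: $\big|\P(A=a\mid X,Y(1),\dots,Y(d))/\pi_0(a\mid X)-1\big|\le\Gamma$ almost surely.
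\end{enumerate}
\end{assumption}

\begin{assumption}[Positive joint densities]\label{as:dens}
For a known $b\in(0,1]$, conditionally on any context, each $Y(a)$ has a density at most $1/b$, and for $a\ne a'$ the law of $(Y(a),Y(a'))$ is at least $b$ times Lebesgue measure on $[0,1]^2$.
\end{assumption}

The case $\Gamma=0$ is the unconfounded setting of \cite{si}. Assumption~\ref{as:dens} imposes their density lower bound on pairs of rewards and adds an upper bound. It holds, for instance, for conditionally independent rewards with densities in $[\sqrt b,1/\sqrt b]$. It allows strong unknown dependence and arbitrarily close ties between actions. Proposition~\ref{prop:need} shows that some condition on pairs is necessary.

Let $\Pi$ be a class of deterministic policies. Let $V\ge1$ bound its graph dimension, that is, the VC dimension of the sets $\{(x,a):a=\pi(x)\}$, $\pi\in\Pi$. We take $n\ge V$ and adopt the usual measurability conventions for suprema over $\Pi$. For deterministic policies, $F_\pi$ is the CDF of $Y(\pi(X))$ and $D(\pi,\pi')=\P_0(\pi(X)\ne\pi'(X))$. We write $\|\cdot\|$ for the supremum norm on $[0,1]$ and $\langle g,H\rangle=\int_0^1g(y)H(y)\,dy$.

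\subsection{Distributionally Robust Policy Learning}

\begin{definition}
An uncertainty family is a nonempty set $\cW$ of nonincreasing probability densities on $(0,1)$. The uncertainty set $\mathcal U_{\P_0}$ consists of all $\P\ll\P_0$ such that, under $\P_0$, the ratio $d\P/d\P_0$ is distributed as $w(U)$ for some $w\in\cW$, with $U$ uniform on $(0,1)$.
\end{definition}

This covers every constraint on the distribution of the likelihood ratio. An $f$-divergence ball corresponds to $\cW=\{w:\int_0^1f(w)\le\delta\}$.

\begin{definition}
The robust value and the robust regret of a randomized policy $\pi$ are
\[
Q(\pi)=\inf_{\P\in\mathcal U_{\P_0}}\E_{\P}\Big[\sum_a\pi(a\mid X)Y(a)\Big],\qquad
R(\pi)=\sup_{\pi'\in\Pi}Q(\pi')-Q(\pi).
\]
\end{definition}

For deterministic policies and a KL ball, these are the definitions of \cite{si}. The benchmark is still the best deterministic policy in $\Pi$. The decision maker tosses the coins at deployment, so they are not part of the environment that shifts.

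Let $Z\in[0,1]$ be a function of the context and rewards, with CDF $F$ and quantile function $q_F$. The Hardy--Littlewood inequality gives $\E[Zw(U)]\ge\int_0^1q_Fw$ for every uniform $U$ and nonincreasing $w\ge0$. Since $\P_0$ is atomless, some uniform $U$ satisfies $Z=q_F(U)$ and attains equality \cite[Appendix A.3]{fs}. The worst-case mean of $Z$ is therefore
\begin{equation}\label{eq:rho}
\rho(F)=\inf_{w\in\cW}\int_0^1q_F(s)w(s)\,ds .
\end{equation}

Let $\cG$ be the closure of the functions $s\mapsto\int_0^sw$, $w\in\cW$, under locally uniform convergence on $(0,1]$. Each $G\in\cG$ is nonnegative, concave and nondecreasing, with $G(1)=1$. Its right derivative satisfies $G'(s)\le1/s$, so $\cG$ is compact by the Arzel\`a--Ascoli theorem. If $F(y)>0$ for all $y>0$, then dominated convergence and Fubini's theorem give
\begin{equation}\label{eq:S}
\rho(F)=\min_{G\in\cG}S_G(F),\qquad S_G(F)=\int_0^1\big(1-G(F(y))\big)\,dy=\int_0^1q_F(s)G'(s)\,ds .
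\end{equation}
A minimizer $G$ describes a worst-case reward distribution $G\circ F$, which places mass $G(0+)$ at zero.

\subsection{The Dichotomy}

Let $\cF_b$ be the set of CDFs on $[0,1]$ with density in $[b,1/b]$. It is convex and compact under $\|\cdot\|$, and it contains every $F_\pi$ under Assumption~\ref{as:dens}. Call $F$ \emph{regular} if $F\in\cF_b$ for some $b>0$. Call $\cW$ \emph{trivial} if the constant function $1$ lies in $\cG$. In that case $\rho$ vanishes on all regular laws, and there is nothing to learn.

\begin{definition}
The family $\cW$ is responsive if, for every regular $F$, the minimizer $G_F$ in \eqref{eq:S} is unique and is not affine on $(0,1]$.
\end{definition}

An affine $G(s)=1-\ell+\ell s$ describes contamination: a fraction $1-\ell$ of the mass goes to zero, and the rest keeps its nominal shape. Ordinary policy learning is the case $\ell=1$.

Fix $d=2$, $\Gamma=0$, $\eta\le1/2$ and $V$. Let
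\[
\mathfrak M_n(b)=\sup_{\mathcal X,\Pi}\ \inf_{\hat\pi}\ \sup_{\P_0,\pi_0}\ \E R(\hat\pi).
\]
Here $\Pi$ has graph dimension at most $V$, the learner may return any randomized policy, and $(\P_0,\pi_0)$ satisfies Assumptions~\ref{as:log} and~\ref{as:dens}.

\begin{theorem}[Rate Dichotomy]\label{thm:main}
For every nontrivial family $\cW$ there is $b_0>0$ such that, for each $b\in(0,b_0]$,
\[
\mathfrak M_n(b)=\begin{cases}\Theta\big((\log n)/n\big)&\text{if $\cW$ is responsive,}\\[2pt]
\Theta\big(n^{-1/2}\big)&\text{otherwise.}\end{cases}
\]
The upper bounds hold for every $b$ and every number of actions.
\end{theorem}

The next two sections develop the upper and lower bounds. All proofs are in Appendix~\ref{app}.

\section{Distributionally Robust Policy Evaluation}\label{sec:eval}

In this section $\cW$ is responsive. We will never evaluate a randomized policy, because the following inequality reduces the task to comparisons between deterministic ones. Write $\frac12(\pi+\pi')$ for the policy that follows $\pi$ or $\pi'$ according to a fair coin.

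\begin{lemma}[Hedging Premium]\label{lem:gain}
There is $c\in(0,1]$, depending only on $\cW$ and $b$, such that under Assumption~\ref{as:dens} all deterministic $\pi,\pi'$ satisfy
\[
Q\big(\tfrac12(\pi+\pi')\big)\ge\tfrac12Q(\pi)+\tfrac12Q(\pi')+c\,D(\pi,\pi').
\]
\end{lemma}

This lemma uses only that no minimizer is affine. Uniqueness enters through the next one. For regular $F$, put $g_F=G_F'\circ F$.

\begin{lemma}[Stability of the Worst Case]\label{lem:smooth}
For $F_0,F_1\in\cF_b$ and $F_s=(1-s)F_0+sF_1$,
\[
\rho(F_1)-\rho(F_0)=-\int_0^1\langle g_{F_s},F_1-F_0\rangle\,ds .
\]
Moreover, $\omega(r)\to0$ as $r\downarrow0$, where
\[
\omega(r)=\sup\Big\{\int_0^1y\,|g_F(y)-g_{\tilde F}(y)|\,dy:\ F,\tilde F\in\cF_b,\ \|F-\tilde F\|\le r\Big\}.
\]
\end{lemma}

\subsection{Algorithm}

Define the weighted estimates
\[
\hat F_\pi(t)=\frac1n\sum_{i=1}^n\frac{\ind\{A_i=\pi(X_i),\,Y_i\le t\}}{\pi_0(A_i\mid X_i)},\qquad
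\hat D(\pi,\pi')=\frac1n\sum_{i=1}^n\frac{\ind\{A_i=\pi(X_i)\ne\pi'(X_i)\}}{\pi_0(A_i\mid X_i)} .
\]
Let $\tilde F_\pi$ be a point of $\cF_b$ closest to $\hat F_\pi$ in $\|\cdot\|$. Guided by Lemma~\ref{lem:smooth}, we estimate $Q(\pi)-Q(\pi')$ by
\[
\hat\Delta(\pi,\pi')=-\int_0^1\big\langle g_{s\tilde F_\pi+(1-s)\tilde F_{\pi'}},\ \hat F_\pi-\hat F_{\pi'}\big\rangle\,ds .
\]
The projections are used only to estimate the adversary's weights. In the difference $\hat F_\pi-\hat F_{\pi'}$, observations on which the two policies agree cancel exactly.

\subsection{Theoretical Guarantee}

Set $\tau=c/12$. By Lemma~\ref{lem:smooth}, we can fix $\gamma\in(0,1/16]$, depending only on $\cW$ and $b$, with
\begin{equation}\label{eq:gamma}
8\gamma+\omega(10\gamma)\le b\tau/2 .
\end{equation}
For $\varepsilon\in(0,1)$ and a sufficiently large universal constant $C_0$, let
\[
z_0=C_0\,\frac{V\log(en/V)+\log(1/\varepsilon)}{\gamma^2\eta n},\qquad z=\frac{3z_0}{b}.
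\]

\begin{theorem}\label{thm:eval}
Suppose Assumptions~\ref{as:log} and~\ref{as:dens} hold, $\Gamma\le\gamma$ and $z_0\le\gamma$. With probability at least $1-\varepsilon$, for all $\pi,\pi'\in\Pi$,
\[
\big|\hat\Delta(\pi,\pi')-Q(\pi)+Q(\pi')\big|\le\tau\hat D+z,\qquad \hat D\le2D+z,\qquad D\le2\hat D+z,
\]
where $D=D(\pi,\pi')$ and $\hat D=\hat D(\pi,\pi')$.
\end{theorem}

\section{Distributionally Robust Policy Learning}

Algorithm~\ref{alg} first picks an incumbent that no policy significantly beats. It then picks a challenger, with a bonus for disagreeing with the incumbent.

\begin{algorithm}[ht]
\caption{Hedged Distributionally Robust Policy Learning}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Data $\{(X_i,A_i,Y_i)\}_{i=1}^n$, logging policy $\pi_0$, class $\Pi$, constants $\tau$ and $z$.
\STATE Choose $\pi_1\in\Pi$ with $\hat\Delta(\pi,\pi_1)\le\tau\hat D(\pi,\pi_1)+2z$ for all $\pi\in\Pi$. If there is none, return any policy.
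\STATE Choose $\pi_2\in\Pi$ maximizing $J(\pi)=\hat\Delta(\pi,\pi_1)+3\tau\hat D(\pi,\pi_1)$ to within $z$.
\STATE \textbf{Return} $\hat\pi=\frac12(\pi_1+\pi_2)$.
\end{algorithmic}
\end{algorithm}

\subsection{Statistical Performance Guarantee}

\begin{theorem}\label{thm:upper}
Let $\cW$ be responsive, and suppose Assumptions~\ref{as:log} and~\ref{as:dens} hold with $\Gamma\le\gamma$. With probability at least $1-\varepsilon$, the output of Algorithm~\ref{alg} satisfies
\[
R(\hat\pi)\le C\,\frac{V\log(en/V)+\log(1/\varepsilon)}{\eta n},
\]
where $\gamma>0$ and $C$ depend only on $\cW$ and $b$.
\end{theorem}

The tolerance $\gamma$ does not shrink with $n$, and the bound has no term in $\Gamma$. The theorem therefore covers problems whose optimal policy cannot be determined from any amount of data.

\begin{example}[Learning without identification]
Take one context, two actions, $\pi_0=1/2$ and a small $u\ne0$. Let $(Y(1),Y(2),A)$ have density $\frac12(1+u(2y_2-1))$ on $\{A=1\}$ and $\frac12(1-u(2y_1-1))$ on $\{A=2\}$. The assumptions hold with $b=1/2$ and $\Gamma=2|u|$. The observed reward is uniform under both actions, whatever $u$ is. Yet the sign of $u$ decides which action stochastically dominates the other. Algorithm~\ref{alg} has regret $O((\log n)/n)$ for both signs.
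\end{example}

\subsection{Statistical Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $d=2$, $\Gamma=0$, $\eta\le1/2$, and let $\cW$ be nontrivial. There are $b_0,c_0>0$, depending only on $\cW$, such that the following hold for $b\le b_0$ and every learner, including those that return randomized policies.
\begin{enumerate}
\item Let $\mathcal X$ be infinite, and let $\Pi$ consist of the policies that choose action $2$ on at most $V$ contexts. If $\eta n\ge V$, some instance satisfying Assumptions~\ref{as:log} and~\ref{as:dens} has
\[
\E R(\hat\pi)\ge c_0\,\frac{V\log(e\eta n/V)}{\eta n}.
\]
\item Suppose $\cW$ is not responsive, and $\Pi$ contains two policies that agree at one context and differ at another. Then some such instance has $\E R(\hat\pi)\ge c_0/\sqrt n$.
\end{enumerate}
\end{theorem}

Part 1 matches the dependence of Theorem~\ref{thm:upper} on $n$, $V$ and $\eta$, including the logarithm, once $n\ge V/\eta^2$.

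When the worst case is not unique, the difficulty in part 2 is of an unusual kind. The two policies differ on a small group, whose reward laws may be known exactly. Two adversaries are nearly tied, and they rank the policies oppositely. Which adversary is stronger depends on the rest of the population, and can be learned only to precision $n^{-1/2}$.

Both randomization and a condition on pairs of rewards are needed for the fast rate.

\begin{proposition}\label{prop:need}
In the setting of Theorem~\ref{thm:lower}, let $\Pi$ contain at least two policies. The minimax regret is $\Omega(n^{-1/2})$ if either (a) the learner must return a deterministic policy, or (b) Assumption~\ref{as:dens} is weakened to require only that each conditional reward law lie in $\cF_b$.
\end{proposition}

\section{Application to $f$-divergence Uncertainty Sets}\label{sec:f}

\subsection{Which Sets Are Responsive}

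\begin{theorem}\label{thm:f}
Let $f:[0,\infty)\to[0,\infty]$ be convex with $f(1)=0$, let $\delta>0$, and let $\cW=\{w:\int_0^1f(w)\le\delta\}$. Either $\cW$ is responsive, or there is $\ell\in[0,1]$ such that $\rho(F)=\ell\int y\,dF(y)$ for every regular $F$. The first alternative holds whenever $f(t)/t\to\infty$ and $\cW$ contains a nonconstant density.
\end{theorem}

So an $f$-divergence ball that does anything more than rescale the ordinary value has the fast rate. This includes KL and Cressie--Read balls of every positive radius, and the CVaR sets $\{w\le K\}$ with $K>1$. Total variation balls of radius $\delta\in(0,1)$ are also responsive, since their minimizer is always $\min(s+\delta,1)$.

\begin{example}[A slow union of two fast sets]\label{ex:union}
Take the union of the CVaR family $\{w\le2\}$ and the total variation ball of radius $\delta=1-2^{-1/2}$. The only possible minimizers are $\min(2s,1)$ and $\min(s+\delta,1)$. Neither is affine, so the hedging premium is present. At the uniform law, however, both give the value $1/4$. The union is not responsive, and its minimax rate is $n^{-1/2}$.
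\end{example}

\subsection{Bayes DRO Policy}

Si et al.\ call the best measurable deterministic policy the Bayes DRO policy, and use it as a benchmark in simulations. Its value can be matched at the fast rate.

\begin{theorem}\label{thm:bayes}
Let $\cW$ be a responsive $f$-divergence ball, and suppose Assumptions~\ref{as:log} and~\ref{as:dens} hold with $\Gamma\le\gamma$. Suppose $\mathcal X$ is partitioned into $K\le n$ known cells, within each of which the conditional CDF of every $Y(a)$ varies by at most $\gamma$ in $\|\cdot\|$. Run Algorithm~\ref{alg} on the policies that are constant on cells, with $V=K$. With probability at least $1-\varepsilon$, every measurable deterministic policy $\pi^\dagger$ satisfies
\[
Q(\pi^\dagger)-Q(\hat\pi)\le C\,\frac{K\log(en/K)+\log(1/\varepsilon)}{\eta n}.
\]
\end{theorem}

If the conditional CDFs are H\"older continuous of order $\sigma\in(0,1]$ in $x\in[0,1]^p$, with a known constant, a fixed grid satisfies the hypothesis. The rate is then $(\log n)/n$, and $p$ and $\sigma$ affect only the constant $K$, which grows exponentially in $p/\sigma$. The classical rate without robustness or a margin is $n^{-\sigma/(2\sigma+p)}$ \cite{at}.

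\section{Conclusion}

We have classified the law-invariant uncertainty sets by their minimax regret. For a learner that may toss a coin, the standard divergence balls make policy learning quadratically easier than it is without robustness.

The classification concerns continuous rewards and a deterministic benchmark. Its constants come from compactness and are not explicit. Like the estimator analyzed in \cite{si}, Algorithm~\ref{alg} requires optimization over $\Pi$, and we make no claim of computational efficiency. A corresponding classification for discrete rewards is a natural next step.

\appendix
\section{Proofs of Main Results}\label{app}

\subsection{Auxiliary Results}

\begin{lemma}[Li, Long and Srinivasan \cite{lls}]\label{lem:lls}
Consider a class of $[0,1]$-valued functions with pseudo-dimension at most $v$, and let $\gamma,\nu,\varepsilon\in(0,1)$. If $n\ge C(v\log(e/\nu)+\log(1/\varepsilon))/(\gamma^2\nu)$, for a universal $C$, then with probability at least $1-\varepsilon$ the empirical mean $\hat\mu$ and the mean $\mu$ of every function in the class satisfy $|\hat\mu-\mu|\le\gamma(\hat\mu+\mu+\nu)$.
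\end{lemma}

\begin{lemma}\label{lem:basic}
For any family $\cW$, any $G\in\cG$ and any $F,F_0,F_1\in\cF_b$:
\begin{enumerate}
\item $\int_0^1G'(F(y))\,dy\le1/b$, and $|\rho(F_1)-\rho(F_0)|\le\|F_1-F_0\|/b$.
\item $-\langle G'\circ F_0,F_1-F_0\rangle\le S_G(F_1)-S_G(F_0)\le-\langle G'\circ F_1,F_1-F_0\rangle$.
\item The number $S_G(F)$ and the function $y\mapsto yG'(F(y))\in L^1[0,1]$ depend continuously on $(F,G)\in\cF_b\times\cG$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, $b\int G'(F)\,dy\le\int G'(F)\,dF\le1$. Also $\|q_{F_1}-q_{F_0}\|\le\|F_1-F_0\|/b$, so \eqref{eq:rho} gives the Lipschitz bound. Part 2 is the tangent inequality for the concave function $G$, integrated over $y$.

For part 3, let $(F_k,G_k)\to(F,G)$. Then $G_k(F_k(y))\to G(F(y))$ for $y>0$. By concavity, $G_k'(F_k(y))\to G'(F(y))$ whenever $G$ is differentiable at $F(y)$, which excludes only countably many $y$. Since $yG_k'(F_k(y))\le y/F_k(y)\le1/b$, bounded convergence gives both claims.
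\end{proof}

\subsection{Proofs of the Evaluation Results in Section~\ref{sec:eval}}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Let $Z=Y(\pi(X))$, $Z'=Y(\pi'(X))$, $\bar Z=(Z+Z')/2$ and $D=D(\pi,\pi')$. By Assumption~\ref{as:dens}, all three variables have essential infimum zero, so \eqref{eq:S} applies to them. We write $S_G(Z)$ for $S_G$ of the law of $Z$. Let $\lambda_G=-dG'$, a nonnegative measure on $(0,1)$. By Fubini's theorem,
\begin{equation}\label{eq:mix}
S_G(Z)=G'(1-)\,\E Z+\int L_Z(s)\,\lambda_G(ds),
\end{equation}
where $L_Z(s)=\int_0^sq_{F_\pi}=\max_t\{st-\E(t-Z)_+\}$. The maximum is attained at the $s$-quantile. The same formulas hold for $Z'$ and $\bar Z$.

Fix $s\in(0,1)$, let $t,t'$ be the $s$-quantiles of $Z,Z'$, and put $m=bs(1-s)$. The densities are at most $1/b$, so $t\ge m$ and $t'\le1-m$. Using the point $(t+t')/2$ in the maximum for $\bar Z$,
\[
L_{\bar Z}(s)-\frac{L_Z(s)+L_{Z'}(s)}2\ge\frac12\E\big[(t-Z)_++(t'-Z')_+-(t+t'-Z-Z')_+\big].
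\]
The integrand is nonnegative. On the event $\{Z\le m/2,\ Z'\ge1-m/2\}$ it equals $\min(t-Z,Z'-t')\ge m/2$. This event has probability at least $Dbm^2/4$ by Assumption~\ref{as:dens}. The right side is thus at least $Dbm^3/16$, and \eqref{eq:mix} gives
\begin{equation}\label{eq:gainG}
S_G(\bar Z)\ge\frac{S_G(Z)+S_G(Z')}2+\frac{b^4}{16}D\,N(G),\qquad N(G)=\int s^3(1-s)^3\,\lambda_G(ds).
\end{equation}

The measure $\lambda_G$ is minus the distributional second derivative of $G$, so it depends vaguely continuously on $G$. Hence $N$ is lower semicontinuous. It vanishes only for affine $G$. As no minimizer is affine, the lower semicontinuous function $S_G(F)-\rho(F)+N(G)$ is positive on the compact set $\cF_b\times\cG$. It therefore has a minimum $\xi>0$.

Apply \eqref{eq:gainG} to a minimizer $G$ for $\bar Z$, and use $S_G(Z')\ge Q(\pi')$:
\[
Q\big(\tfrac12(\pi+\pi')\big)-\frac{Q(\pi)+Q(\pi')}2\ge\frac{S_G(F_\pi)-\rho(F_\pi)}2+\frac{b^4}{16}D\,N(G)\ge\frac{b^4\xi}{16}D .
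\]
Take $c=\min(1,b^4\xi/16)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
If $F_k\to F$ in $\cF_b$, every limit point of $G_{F_k}$ minimizes $S_G(F)$, by Lemma~\ref{lem:basic}.3. By uniqueness and compactness, $G_{F_k}\to G_F$. So $F\mapsto(y\mapsto yg_F(y))$ is continuous from $\cF_b$ to $L^1$. It is uniformly continuous by compactness, which proves $\omega(r)\to0$.

Let $H=F_1-F_0$, so that $|H(y)|\le y/b$. For $s,t\in[0,1]$, minimality and Lemma~\ref{lem:basic}.2 give
\begin{align*}
\rho(F_t)-\rho(F_s)&\ge S_{G_{F_t}}(F_t)-S_{G_{F_t}}(F_s)\ge-(t-s)\langle G_{F_t}'\circ F_s,H\rangle,\\
\rho(F_t)-\rho(F_s)&\le S_{G_{F_s}}(F_t)-S_{G_{F_s}}(F_s)\le-(t-s)\langle G_{F_s}'\circ F_t,H\rangle.
\end{align*}
As $t\to s$, both inner products tend to $\langle g_{F_s},H\rangle$ by Lemma~\ref{lem:basic}.3. Thus $s\mapsto\rho(F_s)$ has the continuous derivative $-\langle g_{F_s},H\rangle$, and integration finishes the proof.
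\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
Let $T_{\pi,\pi'}(t)=\P_0(\pi(X)\ne\pi'(X),\,Y(\pi(X))\le t)$ and
\[
\hat T_{\pi,\pi'}(t)=\frac1n\sum_{i=1}^n\frac{\ind\{A_i=\pi(X_i)\ne\pi'(X_i),\,Y_i\le t\}}{\pi_0(A_i\mid X_i)}.
\]
The quantities $\eta\hat T_{\pi,\pi'}(t)$ and $\eta\hat F_\pi(t)$ are empirical means of the fixed function $\eta/\pi_0\in[0,1]$ times an indicator. Each indicated set is an intersection of at most three sets: a graph, the complement of a graph, and a half-line in $y$. These functions therefore form a class of pseudo-dimension $O(V)$.

Apply Lemma~\ref{lem:lls} with $\nu=\eta z_0$. Since $V/n\le\nu<1$, its hypothesis holds when $C_0$ is large. On the resulting event,
\[
|\hat T-\E\hat T|\le\frac{\gamma}{1-\gamma}\,(2\E\hat T+z_0).
\]
Assumption~\ref{as:log} gives $|\E\hat T-T|\le\gamma T$, and $T\le D$. The same reasoning applies to $\hat F_\pi$, with $1$ in place of $D$. As $\gamma\le1/16$ and $z_0\le\gamma$, we obtain
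\begin{equation}\label{eq:dev}
\|\hat T_{\pi,\pi'}-T_{\pi,\pi'}\|\le4\gamma D+z_0,\qquad\|\hat F_\pi-F_\pi\|\le5\gamma .
\end{equation}
At $t=1$ the first bound gives $|\hat D-D|\le D/4+z_0$. Hence $\hat D\le2D+z_0$ and $D\le2\hat D+2z_0$, which imply the last two claims. The second bound gives $\|\tilde F_\pi-F_\pi\|\le10\gamma$.

Put $H=F_\pi-F_{\pi'}=T_{\pi,\pi'}-T_{\pi',\pi}$ and $\hat H=\hat F_\pi-\hat F_{\pi'}=\hat T_{\pi,\pi'}-\hat T_{\pi',\pi}$. Then $\|\hat H-H\|\le8\gamma D+2z_0$ by \eqref{eq:dev}, and $|H(y)|\le Dy/b$ by Assumption~\ref{as:dens}. For $F=sF_\pi+(1-s)F_{\pi'}$ and $\tilde F=s\tilde F_\pi+(1-s)\tilde F_{\pi'}$,
\[
|\langle g_{\tilde F},\hat H\rangle-\langle g_F,H\rangle|
\le|\langle g_{\tilde F},\hat H-H\rangle|+|\langle g_{\tilde F}-g_F,H\rangle|
\le\frac{8\gamma D+2z_0}{b}+\frac{D\,\omega(10\gamma)}b .
\]
By \eqref{eq:gamma}, this is at most $\tau D/2+2z_0/b\le\tau\hat D+z$. Integrate over $s$ and use Lemma~\ref{lem:smooth}.
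\end{proof}

\subsection{Proof of the Statistical Performance Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $z_0>\gamma$, then $R(\hat\pi)\le1\le z_0/\gamma$ and we are done. Otherwise, work on the event of Theorem~\ref{thm:eval}. Any policy in $\Pi$ with regret at most $z$ passes the test in line 2, so $\pi_1$ exists.

Write $u(\pi)=Q(\pi)-Q(\pi_1)$ and $\hat D_2=\hat D(\pi_2,\pi_1)$. Line 2 gives $J(\pi_2)\le4\tau\hat D_2+2z$. So for every $\pi\in\Pi$,
\begin{equation}\label{eq:one}
u(\pi)+2\tau\hat D(\pi,\pi_1)\le J(\pi)+z\le J(\pi_2)+2z\le4\tau\hat D_2+4z .
\end{equation}
Since $J(\pi_1)=0$, line 3 gives $J(\pi_2)\ge-z$. Therefore
\[
u(\pi_2)\ge J(\pi_2)-4\tau\hat D_2-z\ge-4\tau\hat D_2-2z .
\]
Now apply Lemma~\ref{lem:gain} with $c=12\tau$, together with $2D(\pi_2,\pi_1)\ge\hat D_2-z$:
\[
Q(\hat\pi)-Q(\pi_1)\ge\tfrac12u(\pi_2)+6\tau(\hat D_2-z)\ge4\tau\hat D_2-(1+6\tau)z .
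\]
Combine this with \eqref{eq:one}, the inequality $2\hat D\ge D-z$, and $7\tau\le1$. The result is
\begin{equation}\label{eq:strong}
Q(\hat\pi)\ge Q(\pi)+\tau D(\pi,\pi_1)-6z\qquad\text{for all }\pi\in\Pi .
\end{equation}
In particular, $R(\hat\pi)\le6z$.
\end{proof}

\subsection{Proofs of the Statistical Lower Bounds}

Throughout, $d=2$ and $\cW$ is nontrivial. The first lemma bounds the robust regret of a randomized policy from below by a weighted probability of error.

\begin{lemma}\label{lem:lin}
Suppose that, for each $t>0$, both rewards are at most $t$ with positive probability. Let $\pi^*$ be deterministic with regular reward law $F$, let $G$ be a minimizer at $F$, and put $g=G'\circ F$. Let $Y^*$ be the reward of the action $\pi^*(X)$, and $Y^\circ$ that of the other action. If $\pi$ plays the other action with probability $e(X)$, then
\[
Q(\pi^*)-Q(\pi)\ge\E[e(X)\Delta(X)],\qquad\Delta(x)=\E[g(Y^*)(Y^*-Y^\circ)\mid X=x].
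\]
\end{lemma}

\begin{proof}
The reward $Z=Y^*-e(X)(Y^*-Y^\circ)$ has essential infimum zero, and $F(Y^*)$ is uniform. By \eqref{eq:S} and the Hardy--Littlewood inequality, $Q(\pi)\le S_G(Z)\le\E[g(Y^*)Z]$. Also $Q(\pi^*)=S_G(F)=\E[g(Y^*)Y^*]$. Subtract.
\end{proof}

Let $\cH$ be the set of $1$-Lipschitz functions on $[0,1]$ that vanish at both endpoints, and let $H_0(y)=y(1-y)\in\cH$. Fix $F\in\cF_\beta$. For $K,H\in\cH$ and $0<\kappa\le\beta/4$, the functions $F+\kappa K$ and $F+\kappa K+\kappa H$ are CDFs in $\cF_{\beta/2}$. We will repeatedly use the following consequence of the $\chi^2$ bound:
\begin{equation}\label{eq:kl}
\text{two laws in $\cF_{\beta/2}$ whose densities differ by at most $r$ have KL divergence at most $2r^2/\beta$.}
\end{equation}

\begin{lemma}\label{lem:couple}
Fix $G\in\cG$ and $H\in\cH$, and put $g=G'\circ F$. Let $Y^*\sim F+\kappa K$ and $Y^\circ\sim F+\kappa K+\kappa H$ be drawn independently with probability $p\in[0,\kappa^2]$, and comonotonically otherwise. As $\kappa\downarrow0$, uniformly in $K\in\cH$ and $p$,
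\[
\E[g(Y^*)(Y^*-Y^\circ)]=\kappa\langle g,H\rangle+o(\kappa).
\]
For $p=\kappa^2$, the pair satisfies Assumption~\ref{as:dens} with $b=\kappa^2\beta^2/4$.
\end{lemma}

\begin{proof}
The last claim is immediate. Since $g\in L^1$, the independent part changes the expectation by $O(\kappa^2)$, so we may take $p=0$. Then $Y^\circ=m(Y^*)$, where $m=m(y)$ solves $(F+\kappa K+\kappa H)(m)=(F+\kappa K)(y)$. It follows that $|y-m|\le2\kappa/\beta$ and
\[
F(y)-F(m)=\kappa H(m)+\kappa\big(K(m)-K(y)\big)=\kappa H(y)+O(\kappa^2).
\]
Along any sequence $(\kappa,K)$ with $\kappa\to0$, this gives $F'(y)(y-m(y))/\kappa\to H(y)$ at each point where $F$ is differentiable. The density of $Y^*$ is $F'+O(\kappa)$. Dominated convergence completes the proof.
\end{proof}

By nontriviality, every $G\in\cG$ is strictly increasing near zero. Hence $\langle G'\circ F,H_0\rangle>0$ and $\rho(F)>0$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
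Each construction below satisfies Assumption~\ref{as:dens} for all $b$ below a constant that depends only on $\cW$. Let $b_0$ be the smallest of these constants.

\emph{Part 1.} Fix a regular $F\in\cF_\beta$ and a minimizer $G$ at $F$. Let $L=\eta n/V$, and let $m$ be the smallest integer with $m\ge16$ and $m\log m\ge2L$. Then $m=O(L/\log(eL))$.

Let $X$ be uniform on $Vm$ contexts labelled $(j,i)$, with $j\le V$ and $i\le m$, and log action 2 with probability $\eta$. Draw $\theta$ uniformly from $\{1,\dots,m\}^V$. Action 1 has law $F_1=F+\kappa H_0/m$ everywhere. Action 2 has law $F_1-\kappa H_0$ at the contexts $(j,\theta_j)$, and $F_1+\kappa H_0$ elsewhere. Couple the rewards as in Lemma~\ref{lem:couple}, with $p=\kappa^2$.

The policy $\pi^*\in\Pi$ that plays action 2 exactly at the contexts $(j,\theta_j)$ has reward law $F$. At every context, the CDF of $Y^\circ$ exceeds that of $Y^*$ by $\kappa H_0$. By Lemma~\ref{lem:couple}, we can fix $\kappa$, depending only on $\cW$, so that $\Delta(x)\ge\Delta_0>0$ for all $x$ and $m$.

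Let $\hat\theta_j$ maximize $\hat\pi(2\mid(j,i))$ over $i$. If $\hat\theta_j\ne\theta_j$, then $e(j,\theta_j)+e(j,\hat\theta_j)\ge1$. By Lemma~\ref{lem:lin},
\[
R(\hat\pi)\ge\frac{\Delta_0}{Vm}\sum_{j=1}^V\ind\{\hat\theta_j\ne\theta_j\}.
\]
Condition on the coordinates of $\theta$ other than $j$. Compare the law of the data with the reference law in which action 2 has law $F_1+\kappa H_0$ throughout block $j$. By \eqref{eq:kl}, their KL divergence is at most $\frac{n\eta}{Vm}\cdot\frac{8\kappa^2}\beta\le\frac L{2m}$. Fano's inequality yields
\[
\P(\hat\theta_j\ne\theta_j)\ge1-\frac{L/(2m)+\log2}{\log m}\ge\frac12 .
\]
So $\E R(\hat\pi)\ge\Delta_0/(2m)$ for some $\theta$, as claimed.

\emph{Part 2.} Let $\pi^1,\pi^2\in\Pi$ agree at $x_0$, with $\pi^i(x_1)=i$. We build two environments. In environment $i$, the policy $\pi^i$ has reward law $F$, and the KL divergence between the two laws of the data is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Hence, in one environment $i$,
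\begin{equation}\label{eq:lecam}
\E\,\hat\pi(3-i\mid x_1)\ge3/8 .
\end{equation}
Since $\cW$ is not responsive, one of two cases occurs.

\emph{Case (i): some $F\in\cF_\beta$ has an affine minimizer $G(s)=1-\ell+\ell s$.} Nontriviality gives $\ell>0$. Let $X=x_1$ and $h=\beta/(4\sqrt n)$. In environment $i$, action $i$ has law $F$, the other action has law $F+hH_0$, and the rewards are independent. By \eqref{eq:kl}, the divergence is at most $2nh^2/\beta\le1/8$. Here $g\equiv\ell$, so $\Delta(x_1)=\ell h/6$. Lemma~\ref{lem:lin} and \eqref{eq:lecam} give $\E R(\hat\pi)\ge\ell h/16$.

\emph{Case (ii): some $F\in\cF_\beta$ has two minimizers $G_1\ne G_2$.} The functions $g_i=G_i'\circ F$ are nonzero. They are also linearly independent in $L^1$. Indeed, $g_1=kg_2$ would imply $1-G_1=k(1-G_2)$, hence $\rho(F)=k\rho(F)$, hence $k=1$ and $G_1=G_2$. So there is $H\in\cH$ with
\[
\langle g_1,H\rangle>0>\langle g_2,H\rangle .
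\]
Let $X=x_1$ with probability $h=1/(2\sqrt n)$, and $X=x_0$ otherwise. At $x_1$, in both environments, action 1 has law $F$ and action 2 has law $F+\kappa H$. At $x_0$, in environment $i$, the common action of $\pi^1$ and $\pi^2$ has law $F^i$ and the other action has law $F^i+\kappa H_0$, where
\[
F^1=F,\qquad F^2=F-\frac{h}{1-h}\,\kappa H .
\]
Couple the rewards as in Lemma~\ref{lem:couple}, with $p=\kappa^2$. In environment $i$, the reward law of $\pi^i$ is exactly $F$. The densities in the two environments differ by at most $2\kappa h$, so by \eqref{eq:kl} the divergence is at most $8n\kappa^2h^2/\beta\le1/8$.

In environment $i$, apply Lemma~\ref{lem:lin} with $\pi^*=\pi^i$ and the minimizer $G_i$. By Lemma~\ref{lem:couple}, uniformly in $n$,
\[
\Delta(x_0)=\kappa\langle g_i,H_0\rangle+o(\kappa),\qquad\Delta(x_1)=\kappa\,|\langle g_i,H\rangle|+o(\kappa).
\]
For $i=2$, the second formula uses the lemma with $K=H$ and direction $-H$. Fix $\kappa$ so that all four quantities are at least some $\Delta_0>0$. Then $R(\hat\pi)\ge h\Delta_0\,\hat\pi(3-i\mid x_1)$, and \eqref{eq:lecam} gives $\E R(\hat\pi)\ge3\Delta_0/(16\sqrt n)$.
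\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:need}]
Use the two environments of Case (i), with the law $F$ and the minimizer $G$ from Part 1. For (a), a deterministic policy that plays the wrong action loses at least
\[
S_G(F)-S_G(F+hH_0)=\int_0^1\big[G(F+hH_0)-G(F)\big]\,dy .
\]
This expression is concave in $h$, zero at $h=0$, and positive at $h=\beta/4$. It is therefore at least a constant times $h$.

For (b), couple the rewards comonotonically, which does not change the law of the data. Lemma~\ref{lem:couple}, with $\kappa=h$, $K=0$ and $p=0$, gives $\Delta(x_1)=h\langle g,H_0\rangle+o(h)$, and Lemma~\ref{lem:lin} still applies. In both cases, \eqref{eq:lecam} finishes the proof.
\end{proof}

\subsection{Proof of the Dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are Theorem~\ref{thm:lower}. The class in its first part has graph dimension $V$ and also meets the hypothesis on $\Pi$ in its second part. For responsive families, the upper bound is Theorem~\ref{thm:upper} with $\varepsilon=1/n$, since $R\le1$.

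For an arbitrary family we use a plug-in argument, as in \cite{si}. Let $M_n=\sup_{\pi\in\Pi}\|\hat F_\pi-F_\pi\|$. When $\Gamma=0$, Dudley's entropy bound for a class of pseudo-dimension $O(V)$ gives $\E M_n=O(\eta^{-1}\sqrt{V/n})$. By Lemma~\ref{lem:basic}.1, $|\rho(\tilde F_\pi)-Q(\pi)|\le2M_n/b$. A policy that maximizes $\rho(\tilde F_\pi)$ to within $1/n$ thus has regret at most $4M_n/b+1/n$.
\end{proof}

\subsection{Proofs of the $f$-divergence Results in Section~\ref{sec:f}}

\begin{proof}[Proof of Theorem~\ref{thm:f}]
For regular $F$,
\[
\rho(F)=\inf\Big\{\int_0^1y\,p(y)\,dy:\ p\text{ is a density},\ \int_0^1f(p/F')\,F'\,dy\le\delta\Big\}.
\]
One inequality follows by taking $p=w(F)F'$ in \eqref{eq:rho}, and the other by rearranging the ratio $p/F'$. The constraint is jointly convex in $(p,F')$. Hence $\rho$ is convex on regular laws.

Let $G$ be any minimizer at $F$, and let $H$ be Lipschitz with $H(0)=H(1)=0$. Near $s=0$, the convex function $\varphi(s)=\rho(F+sH)$ lies below $\psi(s)=S_G(F+sH)$, with equality at $0$. By Lemma~\ref{lem:basic}, $\psi'(0)=-\langle G'\circ F,H\rangle$. Thus
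\[
\varphi'(0+)\le\psi'(0)\le\varphi'(0-)\le\varphi'(0+),
\]
and so $\varphi'(0)=-\langle G'\circ F,H\rangle$. The left side does not depend on $G$. As $H$ is arbitrary, $G'$ is determined almost everywhere, and $G(1)=1$ then determines $G$. The minimizer is therefore unique.

Suppose that at some regular $F$ it is $G(s)=1-\ell+\ell s$. For any regular $F_1$, take $H=F_1-F$. Now $\psi$ is affine and $\varphi$ is convex on $[0,1]$, so
\[
\psi(1)=\varphi(0)+\varphi'(0)\le\varphi(1)\le\psi(1).
\]
Hence $\rho(F_1)=S_G(F_1)=\ell\int y\,dF_1(y)$.

Finally, if $f(t)/t\to\infty$, then $\cW$ is uniformly integrable, so $G(0+)=0$ for all $G\in\cG$. The only affine candidate is then $G(s)=s$. A nonconstant $w\in\cW$ has $\int_0^sw>s$ on $(0,1)$ and gives a strictly smaller value, so this candidate is never a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
The class $\Pi$ of policies that are constant on the cells $C_1,\dots,C_K$ has graph dimension at most $K$. As before, we may assume $z_0\le\gamma$ and work on the event where \eqref{eq:strong} holds.

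Discard cells of probability zero. Let $p_j=\P_0(X\in C_j)$ and $m_{ja}=\P_0(\pi^\dagger(X)=a\mid X\in C_j)$. Let $\tilde\pi\in\Pi$ be a random policy that equals $a$ on $C_j$ with probability $m_{ja}$, and put $\bar F=\E_{\tilde\pi}F_{\tilde\pi}$. Write $F_a(t\mid x)$ for the conditional CDF of $Y(a)$, and pick $x_j\in C_j$. Then
\[
F_{\pi^\dagger}(t)-\bar F(t)=\sum_{j,a}\E\Big[\ind\{X\in C_j\}\big(\ind\{\pi^\dagger(X)=a\}-m_{ja}\big)\big(F_a(t\mid X)-F_a(t\mid x_j)\big)\Big].
\]
If $a_j$ is the action of $\pi_1$ on $C_j$, then $\sum_am_{ja}(1-m_{ja})\le1-m_{ja_j}^2\le2(1-m_{ja_j})$. Therefore
\[
\|F_{\pi^\dagger}-\bar F\|\le2\gamma\sum_jp_j\sum_am_{ja}(1-m_{ja})\le4\gamma\,\E_{\tilde\pi}D(\tilde\pi,\pi_1).
\]
The functional $\rho$ is $(1/b)$-Lipschitz on $\cF_b$, and it is convex by the previous proof. Also $4\gamma/b\le\tau$ by \eqref{eq:gamma}. Hence
\[
Q(\pi^\dagger)\le\rho(\bar F)+\tau\,\E_{\tilde\pi}D(\tilde\pi,\pi_1)\le\E_{\tilde\pi}\big[Q(\tilde\pi)+\tau D(\tilde\pi,\pi_1)\big]\le Q(\hat\pi)+6z,
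\]
where the last step is \eqref{eq:strong}.
\end{proof}

\end{document}
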